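\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ML}{\hat\theta_{\mathrm{ML}}}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{How Large Can the Dimension Be in\\ Depth Based Weighted Likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agostinelli, Basu, Bertagnolli and Kuchibhotla weight the likelihood equations through the residual $(d_n-d)/d^\alpha$, where $d_n$ and $d$ are the half-space depths in the sample and in the model. They state that their results, full efficiency included, persist when the dimension $p$ grows with the sample size $n$. We determine how far this is true.
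In the normal model, for $1/4\le\alpha<3/4$ and every weight in their class that stays away from one at large residuals, an efficient root exists when $p/\log n$ tends to a limit below an explicit constant $\kappa_\alpha$, with $\kappa_{1/2}\approx1.53$. For limits between $\kappa_\alpha$ and $2/\alpha$ no root is $\sqrt n$-consistent, and we find the rate exponent of the best root. Beyond $2/\alpha$, weights that vanish at large residuals give no root on any data set.
We then show that a change of depth removes the barrier, at the cost of affine invariance. Consider the depths defined by a Lipschitz angular loss, with $\alpha\le1/2$ and weights that vanish at large residuals. All regular models with a fixed number of parameters have an efficient root, whatever the dimension of the data, if and only if the loss is positive at $45^\circ$.
Finally, for Gaussian data in a Hilbert space with some variance outside the first two principal components, suitable losses give a root within $O_p(1/n)$ of the sample mean and covariance. Its bias under a small fraction of arbitrary outliers is bounded uniformly in $n$ and in the dimension.
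\end{abstract}

\section{Introduction}

A Weighted Likelihood Estimating Equation (WLEE) multiplies each score by a weight that records how well the observation agrees with the model. \citet{markatou1998} base the weights on the Pearson residuals of \citet{lindsay1994}, which require a density estimate. \citet{agostinelli2018} replaces densities by statistical depths. \citet{abbk2025}, henceforth ABBK, develop this proposal for the half-space depth of \citet{tukey1975} and study its efficiency and robustness. Their abstract states that the results remain valid when the dimension diverges with the sample size, and functional data are one of their motivations. Their proofs, however, absorb the dimension into constants.

There is reason to expect a limit. Half-space depth degenerates in infinite dimension \citep{dutta2011,chakraborty2014}, and its mean under a log-concave law is exponentially small in the dimension \citep{brazitikos2024,klartag2025}. The spatial depth of \citet{vardi2000} avoids this degeneracy \citep{chakraborty2014} and has dimension-invariant consistency properties \citep{gnettner2026}. These facts concern the depth itself. They do not say when a WLEE, which divides by the depth at every observation, has an efficient root.

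The aim of this paper is to answer that question. For half-space depth in the normal model we find a sharp threshold of order $\log n$, and the rate of the best root above it (Theorems \ref{the:threshold} and \ref{the:noroot}). We then place half-space and spatial depth in one family, indexed by a loss on angles. Among Lipschitz losses, for $\alpha\le1/2$ and weights that vanish at large residuals, we characterize those for which the dimension of the data is irrelevant to efficiency (Theorem \ref{the:dichotomy}). Some of these losses also give a robust and efficient fit of a Gaussian process whose mean and covariance are entirely unknown, provided that the covariance has rank at least three (Theorem \ref{the:robust}). As in ABBK, the positive results assert that a good root exists, and do not assert that it is the only root.

Section \ref{sec:wlee} recalls the estimating equations and Section \ref{sec:depth} introduces the depths. Section \ref{sec:asymptotics} contains the asymptotic results, and Section \ref{sec:robust} treats contaminated samples. Section \ref{sec:conclusions} concludes. The longer proofs and the auxiliary lemmas are in Appendix \ref{sec:proofs}.

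\section{Weighted Likelihood Estimating Equations}
\label{sec:wlee}

Let $X_1,\dots,X_n$ be i.i.d.\ in a real separable Hilbert space $(\HH,|\cdot|)$, for instance $\mathbb R^p$, with empirical distribution $\hat G_n$. Let $\{F_\theta\}$ be a model with score $u(x;\theta)$. Given a depth $d$ with values in $[0,1]$ and an exponent $0<\alpha\le1$, the Depth Pearson Residual (DPR) of ABBK is
\[
\tau_n(x;\theta)=\frac{d(x;\hat G_n)-d(x;F_\theta)}{d(x;F_\theta)^\alpha}\ \ge-1 ,
\]
and their WLEE is
\begin{equation}\label{equ:wlee}
\sum_{i=1}^n w_i(\theta)\,u(X_i;\theta)=0,\qquad w_i(\theta)=w(\tau_n(X_i;\theta)).
\end{equation}
A \emph{root} is a solution at which some weight is positive. Throughout, $w:[-1,\infty)\to[0,1]$ is a fixed continuous function such that
\begin{equation}\label{equ:weight}
1-w(t)\le Kt^2
\end{equation}
for some $K$. This covers the class $\mathcal W(K_0,K_1)$ of ABBK and their piecewise linear weights. We call $w$ \emph{redescending} if it vanishes on some interval $[T,\infty)$.

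In the normal model, $\theta=(\mu,\Sigma)$ and \eqref{equ:wlee} becomes
\begin{equation}\label{equ:normal}
\sum_i w_i(\theta)(X_i-\mu)=0,\qquad
\sum_i w_i(\theta)\{(X_i-\mu)\otimes(X_i-\mu)-\Sigma\}=0 .
\end{equation}
The roots are thus the fixed points of the map $\Psi$ that sends $\theta$ to the mean and covariance computed with weights $w_i(\theta)$. Unit weights give $\ML=(\bar X,S)$, the sample mean and covariance. We measure errors in the norm
\[
\|(\mu,\Sigma)\|=|\mu|+\|\Sigma\|_{\mathrm{op}}+|\tr\Sigma| ,
\]
and write $\|\cdot\|_1$ for the trace norm. In $\mathbb R^p$, with $\Sigma$ positive definite, put $\Delta_i=(X_i-\mu)^\top\Sigma^{-1}(X_i-\mu)$. Multiplying the second equation in \eqref{equ:normal} by $\Sigma^{-1}$ and taking traces shows that every root satisfies
\begin{equation}\label{equ:trace}
\sum_i w_i(\theta)(\Delta_i-p)=0 .
\end{equation}

\section{Pearson Residuals Based on Angular Depths}
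\label{sec:depth}

Let $s(x)=x/|x|$, with $s(0)=0$. A \emph{loss} is a nonincreasing function $\phi:[-1,1]\to[0,1]$ with $\phi(0)>0=\phi(1)$. Its depth is
\begin{equation}\label{equ:depth}
d_\phi(x;G)=\inf_{|v|=1}\int\phi\big(\langle v,s(x-y)\rangle\big)\,dG(y).
\end{equation}
The argument of $\phi$ is the cosine of an angle. The indicator of $[-1,0]$ gives half-space depth. We shall also use
\[
\phi_k(a)=\Big(\frac{1-a}{2}\Big)^k,\qquad k=1,2,\dots
\]
The loss $\phi_1$ gives $\frac12\{1-|\int s(x-y)\,dG(y)|\}$, which is half the spatial depth. Replacing the zero--one loss in Tukey's definition is an idea found in \citet{she2022} and \citet{castellanos2025}, and depths built from cones appear in \citet{erickson2009}.

An observation always contributes to its own depth, so $d_\phi(X_i;\hat G_n)\ge\phi(0)/n$ and
\begin{equation}\label{equ:floor}
\tau_n(X_i;\theta)\ge\frac{\phi(0)}{n\,d_\phi(X_i;F_\theta)^\alpha}-1 .
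\end{equation}
Hence a good observation is treated as an outlier once its model depth is much smaller than $n^{-1/\alpha}$. Whether this happens depends on one value of the loss. Independent standard normal vectors in high dimension are nearly orthogonal and of nearly equal length. Seen from one of them, the others lie at $45^\circ$ from the direction of the center, so a loss with $\phi(1/\sqrt2)=0$ gives them almost no depth. Lemma \ref{lem:small} in the Appendix provides the converse. If $\phi$ is continuous and $\phi(1/\sqrt2)>0$, then depth at most $t$ has probability $O(t)$, uniformly over all distributions on all Hilbert spaces.

\begin{remark}[Invariance]
The depth \eqref{equ:depth} is invariant under translations, orthogonal maps and changes of overall scale, but in general not under all affine maps. When $p\ge n-1$, any ordered set of $n$ affinely independent points is an affine image of any other. An affine invariant sample depth then takes one and the same value at all observations of all such samples, and carries no information \citep[compare][]{tyler2010}.
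\end{remark}

\section{Asymptotics}
\label{sec:asymptotics}

\subsection{Half-space Depth}

Here the model is $N_p(\mu,\Sigma)$, with $\mu$ and the positive definite $\Sigma$ both unknown. By affine equivariance we take $\theta_0=(0,I_p)$. The model depth of $X_i$ is $\bar\Phi(\sqrt{\Delta_i})$, where $\bar\Phi$ is the standard normal tail function. (The chi-squared expression in Remark 4 of ABBK equals the half-space depth only for $p=1$. Our statements, like their theorems, concern the half-space depth itself.)

For $0\le\kappa<2/\alpha$, and with $0\log0=0$, define
\[
J_\alpha(\kappa)=\frac{1-y+y\log y}{\alpha},\qquad y=\frac{\alpha\kappa}{2}.
\]
This function decreases from $1/\alpha$ to $0$. Let $\kappa_\alpha$ solve $J_\alpha(\kappa_\alpha)=1/2$. For example, $\kappa_{1/4}\approx4.35$ and $\kappa_{1/2}\approx1.53$. Let $\rho_n$ be the distance from $\theta_0$ to the set of roots.

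\begin{theorem}\label{the:threshold}
Let the data be $N_p(0,I_p)$ with $p/\log n\to\kappa$, and compute the DPRs with half-space depth. Assume that $\limsup_{t\to\infty}w(t)<1$, and that either
\begin{enumerate}[label=(\roman*),nosep]
\item $1/4\le\alpha<3/4$, or
\item $0<\alpha<1$ and $w=1$ in a neighborhood of $0$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item If $0\le\kappa<\kappa_\alpha$, there is $c>0$ such that, with probability tending to one, a root lies within $n^{-1/2-c}$ of $\ML$.
\item If $\kappa_\alpha<\kappa<2/\alpha$, then
\[
\rho_n=n^{-J_\alpha(\kappa)+o_p(1)},\qquad 0<J_\alpha(\kappa)<1/2 .
\]
\end{enumerate}
\end{theorem}

In both regimes the error of $\ML$ is at most $n^{-1/2}$ times a power of $\log n$. In the second regime, therefore, even the best root loses a power of $n$, although the sample contains no outliers. In still higher dimension the equations can have no root at all.

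\begin{theorem}\label{the:noroot}
Let $0<\alpha\le1$ and let $w$ vanish on $[T,\infty)$. If $p\ge(2/\alpha)\log\{n(1+T)\}$, then the normal WLEE with half-space depth has no root, whatever the data.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{the:noroot}]
At a root, \eqref{equ:trace} gives an $i$ with $w_i(\theta)>0$ and $\Delta_i\ge p$. Its model depth is at most $e^{-p/2}$. By \eqref{equ:floor} its residual is at least $e^{\alpha p/2}/n-1\ge T$, so $w_i(\theta)=0$, a contradiction.
\end{proof}

\begin{remark}[Other estimates of the depth]
Suppose that $\liminf p/\log n>2/\alpha$. Then no estimate of the half-space depth can recover the population residuals. Let $F=N(0,I_p)$ and $G=(1-\varepsilon)F+\varepsilon N(0,pI_p)$, with $\varepsilon=1/(n\log n)$. The laws of the two samples are within $1/\log n$ in total variation. Under $F$ the population residual at $\theta_0$ is zero. Under $G$ it is at least $\varepsilon\bar\Phi(\sqrt2)e^{\alpha|x|^2/2}-1$ for $|x|^2\le2p$, so at a random observation it tends to infinity in probability.
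\end{remark}

\begin{remark}[Log-concave models]
For $F$ with a log-concave density on $\mathbb R^p$ and $p$ large, \citet{brazitikos2024} show that the mean half-space depth is at most $\exp(-cp/L_F^2)$. Here $L_F$ is the isotropic constant, which is bounded by an absolute constant \citep{klartag2025}. By Markov's inequality and \eqref{equ:floor}, there is an absolute $C$ with the following property. If $p\ge(C/\alpha)\log n$, then in any log-concave model all $n$ residuals at the true parameter are at least $n-1$, with probability tending to one.
\end{remark}

\subsection{General Angular Depths}

Now let the space $\HH$ and the model depend on $n$ in an arbitrary way, while $\theta\in\mathbb R^q$ with $q$ fixed. The data follow $F_{\theta_0}$, and $N$ is a fixed ball centered at $\theta_0$. We call the sequence of models \emph{regular} if the following conditions hold.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
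\item\label{ass:1} With respect to some $\sigma$-finite measure, the densities $f_\theta(x)$ are positive and continuously differentiable in $\theta\in N$. The Fisher information is bounded uniformly in $\theta\in N$ and $n$.
\item\label{ass:2} For $\theta\in N$ we have $|u(x;\theta)-u(x;\theta_0)|\le M(x)|\theta-\theta_0|$. The variables $M(X_1)$ and $|u(X_1;\theta_0)|^2$ are uniformly integrable over $n$.
\item\label{ass:3} For a positive definite $\mathcal I$, the vector $Z_n=n^{-1/2}\sum_iu(X_i;\theta_0)$ converges in law to $N_q(0,\mathcal I)$. For every $A>0$,
\[
\sup_{|t|\le A}\Big|n^{-1/2}\sum_iu(X_i;\theta_0+t/\sqrt n)-Z_n+\mathcal It\Big|=o_p(1).
\]
\end{enumerate}
These are conditions of the usual kind for maximum likelihood. They involve neither the depth nor smoothness in $x$. In contrast, ABBK impose conditions on the distribution of the depth and on its first two derivatives in $\theta$.

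\begin{theorem}\label{the:dichotomy}
Compute the DPRs with $d_\phi$, where $\phi$ is a Lipschitz loss.
\begin{enumerate}
\item Let $\phi(1/\sqrt2)>0$ and $0<\alpha\le1/2$, or let $\phi=\phi_1$ and $0<\alpha\le1$. For every regular sequence of models and every $\eta>0$, with probability tending to one there is a root $\hat\theta$ such that
\[
|\sqrt n(\hat\theta-\theta_0)-\mathcal I^{-1}Z_n|\le\eta .
\]
\item Let $\phi(1/\sqrt2)=0$, let $0<\alpha\le1$, and let $w$ be redescending. In the regular model $N(\theta e_1,I_p)$, $\theta\in\mathbb R$, with $p\ge n^{5/\alpha}$, the probability that a root exists tends to zero.
\end{enumerate}
If $\phi$ vanishes at some point below $1/\sqrt2$, then part 2 holds without the Lipschitz condition and already for $p\ge C\log n$, where $C$ depends on $\phi$ and $\alpha$.
\end{theorem}

Part 1 gives a sequence of roots with the efficient limit $N_q(0,\mathcal I^{-1})$. The last assertion applies to half-space depth. It shows that $C\log n$ coordinates of pure noise suffice to destroy the estimate of a single mean.

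\section{Finite Sample Robustness}
\label{sec:robust}

Efficiency would be of little interest if the new weights failed to reject outliers. Consider the Gaussian model on $\HH$ with unknown mean and unknown nonnegative trace class covariance. Equations \eqref{equ:normal} make sense in any dimension, and we take them as the WLEE. For a covariance $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $\gamma(\Sigma)=\sum_{j\ge3}\lambda_j$. By scale equivariance we may normalize the total variance to one.

\begin{theorem}\label{the:robust}
Compute the DPRs with the loss $\phi_k$, where $0<\alpha\le1$ and $k\alpha>1$, and let $w$ be redescending. Given $\gamma,\delta\in(0,1)$, there are positive constants $C,r_0,\varepsilon_0,n_0$, depending only on $\gamma,\delta,k,\alpha$ and $w$, with the following property.

Let $n\ge n_0$, and let $X_1,\dots,X_n$ be Gaussian on any $\HH$ with parameter $\theta_0=(\mu_0,\Sigma_0)$, where $\tr\Sigma_0=1$ and $\gamma(\Sigma_0)\ge\gamma$. With probability at least $1-\delta$, for every $0\le\varepsilon\le\varepsilon_0$ and every sample obtained by replacing at most $\varepsilon n$ observations, the WLEE has a root with $\|\hat\theta-\theta_0\|\le r_0$, and every such root satisfies
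\[
|\hat\mu-\bar X|+\|\hat\Sigma-S\|_1\le C\Big(\frac1n+\varepsilon^{\,1-1/(k\alpha)}\Big).
\]
Here $\bar X$ and $S$ are computed from the uncontaminated sample.
\end{theorem}

At $\varepsilon=0$ the root differs from the sample moments by $O_p(1/n)$. In particular, after rescaling, this covers the data of Theorem \ref{the:threshold} for every $p\ge3$. The exponent of $\varepsilon$ can be brought as close to one as desired by increasing $k$.

\begin{remark}[Other robust estimators]
\citet{gervini2012} obtains robust means and covariances in Hilbert spaces by trimming a chosen proportion of the data. \citet{minasyan2023} obtain optimal contamination bounds on the scale of $\|\Sigma_0\|_{\mathrm{op}}$. Our bias bound is on the coarser scale of $\tr\Sigma_0$ and does not compete with theirs. The point of Theorem \ref{the:robust} is that a depth based WLEE combines a uniform bias bound with agreement with the sample moments to order $1/n$.
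\end{remark}

\section{Conclusions}
\label{sec:conclusions}

With half-space depth, and under the conditions of Theorem \ref{the:threshold}, the normal WLEE loses efficiency at dimension $\kappa_\alpha\log n$. The cause is the contribution $1/n$ of each observation to its own depth. The construction of ABBK does extend to data of arbitrary dimension if one uses a Lipschitz loss that is positive at $45^\circ$, with $\alpha\le1/2$. We have not treated the boundary case $\kappa=\kappa_\alpha$, the choice among multiple roots, or the largest admissible $\varepsilon_0$.

\appendix
\section{Proofs}
\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or on $\HH$. We begin with three lemmas.

\begin{lemma}[Probability of small depth]\label{lem:small}
Let $\phi$ be a continuous loss with $\phi(1/\sqrt2)>0$. There is $c_\phi>0$ such that, for every distribution $G$ on every $\HH$ and every $t\ge0$,
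\[
G\{x:d_\phi(x;G)\le t\}\le t/c_\phi .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Call this set $D$, and suppose that $G(D)>0$. By continuity, the infimum in \eqref{equ:depth} can be taken over a countable set. For $\eta>0$ we can therefore choose measurable unit vectors $v(x)$ for which the integral in \eqref{equ:depth} is at most $t+\eta$ on $D$. Let $X,X'$ be independent with law $G(\cdot\mid D)$, and put $\xi=\langle v(X),s(X-X')\rangle$. Since $\phi\ge0$,
\[
G(D)\,\E\phi(\xi)\le t+\eta .
\]
Since $s$ is odd, exchanging $X$ and $X'$ gives
\[
2\E\xi=\E\langle v(X)-v(X'),s(X-X')\rangle
\le\big(\E|v(X)-v(X')|^2\big)^{1/2}\le\sqrt2 ,
\]
because $\E|v(X)-v(X')|^2=2-2|\E v(X)|^2$. Choose $a_0>1/\sqrt2$ with $\phi(a_0)>0$. Then $\phi(a)\ge\phi(a_0)(a_0-a)/(1+a_0)$ on $[-1,1]$, so
\[
\E\phi(\xi)\ge c_\phi:=\phi(a_0)\frac{a_0-1/\sqrt2}{1+a_0}.
\]
Let $\eta\downarrow0$.
\end{proof}

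\begin{lemma}[Stability of the depth]\label{lem:stable}
Let $\phi$ be an $L$-Lipschitz loss, let $X_1,\dots,X_n$ be i.i.d.\ from $G$, and put $\zeta_i=|d_\phi(X_i;\hat G_n)-d_\phi(X_i;G)|$.
\begin{enumerate}[label=(\alph*)]
\item We have $\E(\zeta_i^2\mid X_i)^{1/2}\le4L/\sqrt n+1/n$. For $\phi=\phi_1$, the bound can be replaced by $\{d_\phi(X_i;G)/n\}^{1/2}+1/n$.
\item If $F$ and $G$ have densities $f$ and $g$, then for every $x$,
\[
\big|d_\phi(x;F)^{1/2}-d_\phi(x;G)^{1/2}\big|\le\|\sqrt f-\sqrt g\|_{L^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
(a) Replacing $X_i$ in $\hat G_n$ by an independent copy changes every depth by at most $1/n$. It thus suffices to treat a fixed point $x$. Apply symmetrization and the contraction inequality \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991} to $\phi-\phi(0)$. They bound the $L^2$ norm of the supremum over $v$ of the empirical process by $4L$ times that of the linear Rademacher process. With independent signs $\sigma_j$, this gives
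\[
\E|d_\phi(x;\hat G_n)-d_\phi(x;G)|^2\le16L^2\,\E\Big|\frac1n\sum_j\sigma_js(x-X_j)\Big|^2\le\frac{16L^2}{n}.
\]
For $\phi_1$, let $R=\E s(x-X_1)$ and let $R_n$ be its empirical version. The left side is at most $\E|R_n-R|^2/4\le(1-|R|^2)/(4n)\le d_\phi(x;G)/n$.

(b) Let $\psi_v(y)=\phi(\langle v,s(x-y)\rangle)^{1/2}\in[0,1]$. Then $d_\phi(x;F)^{1/2}=\inf_v\|\psi_v\sqrt f\|_{L^2}$, and the triangle inequality applies.
\end{proof}

\begin{lemma}[Perturbation of moments]\label{lem:moments}
Let $\nu$ be a finite positive measure with $e=\int(1+|x|^2)\,d|\nu-\hat G_n|\le1/2$, and let $V=\int(1+|x|^2)\,d\hat G_n$. The mean and covariance of $\bar\nu=\nu/\nu(\HH)$ satisfy $|\mu_\nu-\bar X|+\|\Sigma_\nu-S\|_1\le24V^2e$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Since $|\nu(\HH)-1|\le e$, we have $\int(1+|x|^2)\,d|\bar\nu-\hat G_n|\le2e+2Ve\le4Ve$. This bounds the change in the mean, and the change in the second moment in trace norm. Finally, $|\mu_\nu|+|\bar X|\le4V$, so $\|\mu_\nu\otimes\mu_\nu-\bar X\otimes\bar X\|_1\le16V^2e$.
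\end{proof}

\begin{proof}[Proof of Theorem \ref{the:threshold}]
Write $J=J_\alpha(\kappa)$, $y=\alpha\kappa/2<1$, $r=\|\theta-\theta_0\|$ and $d_i=\bar\Phi(|X_i|)$. All bounds below hold with probability tending to one, uniformly in $i$ and in $r\le(\log n)^{-2}$. The symbol $\lesssim$ hides a fixed power of $\log n$.

Put $\ell=2$ in case (i), and fix $\ell>\max\{2,1/\alpha,1/(1-\alpha)\}$ in case (ii). In both cases,
\[
1-w(t)\le C\min(1,|t|^\ell),\qquad \ell\alpha\ge\tfrac12,\qquad
\beta:=\ell\min(\tfrac12,1-\alpha)>\tfrac12 .
\]

\noindent\textbf{Bound on the weights.}
We have $\max_i|X_i|^2\le C\log n$ and $|\sqrt{\Delta_i}-|X_i||\le Cr(1+|X_i|)$. Since $|(\log\bar\Phi)'(t)|\le1+t$ for $t\ge0$, it follows that
\begin{equation}\label{equ:perturb}
\Delta_i=|X_i|^2+O(r\log n),\qquad d(X_i;F_\theta)=d_i\{1+O(r\log n)\},
\end{equation}
and also that $1/d_i\lesssim e^{|X_i|^2/2}$.

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005}. For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-2\delta$, both $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ are bounded over the class by $2\{(\log\mathbb S(2n)+\log(4/\delta))/n\}^{1/2}$. For half-spaces, $\mathbb S(2n)\le(2n+1)^{p+1}$. Taking $\delta=1/n$ gives $\sup_H|\hat G_n(H)^{1/2}-F_{\theta_0}(H)^{1/2}|\lesssim n^{-1/2}$. Passing to infima over the half-spaces that contain $X_i$, we obtain
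\[
|d(X_i;\hat G_n)-d_i|\lesssim(d_i/n)^{1/2}+1/n .
\]
Together with \eqref{equ:perturb}, this yields
\[
|\tau_n(X_i;\theta)|\lesssim n^{-1/2}d_i^{1/2-\alpha}+(nd_i^\alpha)^{-1}+r .
\]
The first term is at most $n^{-\min(1/2,1-\alpha)}$ if $d_i\ge1/n$, and at most the second term otherwise. Therefore
\begin{equation}\label{equ:loss}
1-w_i(\theta)\lesssim n^{-\beta}+B_i+r^2,\qquad B_i=\min\{1,(nd_i^\alpha)^{-\ell}\}.
\end{equation}

Fix $z\in(0,1)$ with $z\le\ell\alpha$. Then $B_i\le(nd_i^\alpha)^{-z/\alpha}\lesssim n^{-z/\alpha}e^{z|X_i|^2/2}$. By Markov's inequality,
\begin{equation}\label{equ:chernoff}
\frac1n\sum_iB_i\lesssim n^{-z/\alpha}(1-z)^{-p/2}=n^{-j(z)+o(1)},\qquad
j(z)=\frac{z+y\log(1-z)}{\alpha}.
\end{equation}
The supremum of $j$ over $(0,1)$ is $J$, and it is approached as $z\uparrow1-y$. Let $J'$ be the supremum under the further constraint $z\le\ell\alpha$. This constraint matters only in case (i) with $y<1-2\alpha$, and then
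\[
J'\ge j(2\alpha)\ge2+\frac{(1-2\alpha)\log(1-2\alpha)}{\alpha}\ge2-\frac4e>\frac12 .
\]
So either $J'=J$, or both exceed $1/2$.

\medskip\noindent\textbf{Existence of a root.}
Fix $0<a<a'<\min(J',\beta,1)$, and let $\mathcal B$ be the closed ball of radius $n^{-a}$ about $\ML$. We have $\|\ML-\theta_0\|\lesssim n^{-1/2}$. By Lemma \ref{lem:moments}, \eqref{equ:loss} and \eqref{equ:chernoff}, for $\theta\in\mathcal B$,
\[
\|\Psi(\theta)-\ML\|\lesssim\frac1n\sum_i\{1-w_i(\theta)\}\lesssim n^{-a'}+n^{-2a}.
\]
Thus $\Psi$ maps $\mathcal B$ continuously into itself, and Brouwer's theorem gives a root in $\mathcal B$. If $J>1/2$ we can take $a>1/2$, which proves part 1. If $J<1/2$ we can take any $a<J$, which proves the upper bound in part 2.

\medskip\noindent\textbf{Absence of closer roots.}
Let $J<a<1/2$, so that $y>0$. We show that \eqref{equ:trace} fails whenever $r\le n^{-a}$. First, \eqref{equ:perturb} and Chebyshev's inequality give
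\begin{equation}\label{equ:unweighted}
\Big|\frac1n\sum_i(\Delta_i-p)\Big|\lesssim n^{-a}.
\end{equation}

Put $t_n=(2/\alpha)\log n$. By Stirling's formula, the logarithm of the $\chi^2_p$ density on $[t_n,t_n+1]$ equals
\[
\frac p2\log\frac{t_n}{p}+\frac{p-t_n}{2}+O(\log p)=-\{J+o(1)\}\log n .
\]
Hence at least $n^{1-J-o(1)}$ observations have $|X_i|^2\ge t_n$. For these, $d_i\le t_n^{-1/2}n^{-1/\alpha}$, so by \eqref{equ:floor} and \eqref{equ:perturb} their residuals tend to infinity uniformly. They therefore satisfy $1-w_i(\theta)\ge c$. Since $y<1$, they also satisfy $\Delta_i-p\ge1$.

If instead $\Delta_i<p$, then $|X_i|^2\le p+1$, and so $B_i\le n^{-\ell(1-y)+o(1)}$. We claim that $\ell(1-y)>J$. This is clear if $1-y\ge1/2$. Otherwise $\log y\le y-1$ gives
\[
J\le\frac{(1-y)^2}{\alpha}<\frac{1-y}{2\alpha}\le\ell(1-y).
\]
Also $\beta>J$ and $2a>J$. By \eqref{equ:loss}, the negative terms of the following sum thus contribute at most $n^{-J-c}$ in absolute value, and
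\[
\frac1n\sum_i\{1-w_i(\theta)\}(\Delta_i-p)\ge n^{-J-o(1)} .
\]
Comparison with \eqref{equ:unweighted} shows that the left side of \eqref{equ:trace} is negative. Hence $\rho_n\ge n^{-a}$, for each $a\in(J,1/2)$.
\end{proof}

\begin{remark}[Truncated weights]
ABBK also set a weight to zero when its residual exceeds the median residual by a fixed positive amount. For $r\le n^{-a}$ the median tends to zero, because more than half of the observations have $|X_i|^2\le p+3\sqrt p$. The truncated weights thus satisfy \eqref{equ:loss}, and the lower bound in part 2 holds for them as well.
\end{remark}

\begin{proof}[Proof of Theorem \ref{the:dichotomy}]
\textbf{Part 1.}
Fix $A>1$ and let $\theta_t=\theta_0+t/\sqrt n$ for $|t|\le A$. Write $d_i(t)=d_\phi(X_i;F_{\theta_t})$ and $d_i=d_i(0)$. Integrating $\nabla_\theta\sqrt{f_\theta}=u\sqrt{f_\theta}/2$ along a segment and using \ref{ass:1} gives
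\[
\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_{L^2}\le C|\theta-\theta'| .
\]
By Lemma \ref{lem:stable}(b), $d_i(t)$ is continuous in $t$, and $|d_i(t)^{1/2}-d_i^{1/2}|\le h$. Here $h=C_A/\sqrt n$, and we may take $C_A\ge1$.

Lemma \ref{lem:small} with $t=0$ shows that $d_i>0$ almost surely. Then $d_i(t)>0$ for all $t$. Indeed, $F_{\theta_0}\ll F_{\theta_t}$, so functions with values in $[0,1]$ whose $F_{\theta_t}$-integrals tend to zero also have $F_{\theta_0}$-integrals tending to zero. The weights are therefore well defined and continuous in $t$.

On the event $d_i\ge4h^2$ we have $d_i(t)\ge d_i/4$ and $|d_i(t)-d_i|\le3h\sqrt{d_i}$. Hence
\[
\sup_t\tau_n(X_i;\theta_t)^2\le16\,\frac{(\zeta_i+3h\sqrt{d_i})^2}{d_i^{2\alpha}} .
\]
Apply Lemma \ref{lem:stable}(a). If $\alpha\le1/2$, the numerator has conditional mean at most $C/n$, and the denominator is at least $d_i$. If $\phi=\phi_1$ and $\alpha\le1$, the numerator has conditional mean at most $Cd_i/n$, because $nd_i\ge4$, and the denominator is at least $d_i^2$. Off the event we use $1-w\le1$. In all cases, \eqref{equ:weight} gives
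\[
\E\Big[\sup_t\{1-w_i(\theta_t)\}\,\Big|\,X_i\Big]\le g_i:=\min\Big(1,\frac{C}{nd_i}\Big).
\]

By Lemma \ref{lem:small}, $\Pr(g_1\ge z)\le C/(nz)$ for $0<z\le1$. Integration yields $\E g_1^2\le C/n$ and $\E g_1\le C(\log n)/n$. Put $U=|u(X_1;\theta_0)|$ and $M=M(X_1)$. For any $Q>0$,
\begin{align*}
\E\sup_t\frac1{\sqrt n}&\sum_i\{1-w_i(\theta_t)\}\,|u(X_i;\theta_t)|
\le\sqrt n\,\E(Ug_1)+A\,\E(Mg_1)\\
&\le\frac{CQ\log n}{\sqrt n}+C\big(\E\,U^2\mathbf 1\{U>Q\}\big)^{1/2}+A\,\E\,M\mathbf 1\{M>Q\}.
\end{align*}
Letting $n\to\infty$ and then $Q\to\infty$, we see from \ref{ass:2} that the left side tends to zero. By \ref{ass:3},
\[
\frac1{\sqrt n}\sum_iw_i(\theta_t)u(X_i;\theta_t)=Z_n-\mathcal It+R_n(t),\qquad\sup_{|t|\le A}|R_n(t)|=o_p(1),
\]
with $R_n$ continuous. Suppose that $|\mathcal I^{-1}Z_n|\le A-1$ and $\sup_t|\mathcal I^{-1}R_n(t)|\le\min(\eta,1)$. Then $t\mapsto\mathcal I^{-1}\{Z_n+R_n(t)\}$ maps the ball $|t|\le A$ into itself. A fixed point solves \eqref{equ:wlee} and lies within $\eta$ of $\mathcal I^{-1}Z_n$. The average weight tends to one uniformly in $t$, so this solution is a root. Since $Z_n$ is tight and $A$ is arbitrary, part 1 follows.

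\medskip\noindent\textbf{Part 2.}
The score is $x_1-\theta$, so the model is regular. The model depth is positive, being at least $\phi(0)$ times the half-space depth. Let $4/p\le\eta<1/2$. By Gaussian concentration, with probability at least $1-ne^{-\eta^2p/8}$, the last $p-1$ coordinates of every $X_i$ have length at least $(1-\eta)\sqrt p$. Then $m=X_i-\theta e_1$ satisfies $|m|\ge(1-\eta)\sqrt p$ for every $i$ and every $\theta$.

Take $v=s(m)$ in \eqref{equ:depth}, and let $Z\sim N(0,I_p)$. Outside an event of probability at most $2e^{-\eta^2p/2}$, we have $\langle v,Z\rangle\le\eta\sqrt p$, and the component of $Z$ orthogonal to $v$ has length at most $(1+\eta)\sqrt p$. In that case
\[
\langle v,s(m-Z)\rangle\ge a_\eta:=\frac{1-2\eta}{\{(1-2\eta)^2+(1+\eta)^2\}^{1/2}}=\frac1{\sqrt2}-O(\eta).
\]
Thus $d_\phi(X_i;F_\theta)\le\phi(a_\eta)+2e^{-\eta^2p/2}$ for all $i$ and $\theta$.

If $\phi$ is Lipschitz and $p\ge n^{5/\alpha}$, take $\eta=p^{-1/4}$. If $\phi$ vanishes at a point below $1/\sqrt2$, fix $\eta$ with $\phi(a_\eta)=0$, and take $p\ge16(\log n)/(\alpha\eta^2)$. In both cases $ne^{-\eta^2p/8}\to0$, and the model depths are uniformly $o(n^{-1/\alpha})$. By \eqref{equ:floor}, for large $n$ all weights vanish at all $\theta$.
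\end{proof}

The last theorem requires bounds on the depth of a Gaussian measure. For $k=1$, the tail order in (a) below agrees with the behavior of extreme geometric quantiles found by \citet{girard2017}.

\begin{lemma}[Gaussian depth]\label{lem:gauss}
Let $d=d_{\phi_k}$, and let $\Theta_\gamma$ be the set of Gaussian parameters with $\tr\Sigma\le2$ and $\gamma(\Sigma)\ge\gamma/2$. For $\theta,\theta'\in\Theta_\gamma$ and $x\in\HH$, with constants depending only on $k$ and $\gamma$,
\begin{enumerate}[label=(\alph*)]
\item $c(1+|x-\mu|^2)^{-k}\le d(x;F_\theta)\le C(1+|x-\mu|^2)^{-k}$;
\item $|d(x;F_\theta)-d(x;F_{\theta'})|\le C\|\theta-\theta'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $m=x-\mu$ and $Y\sim N(m,\Sigma)$, so that $Y\ne0$ almost surely.

(a) For $m\ne0$ and $v=s(m)$,
\[
\frac{1-\langle v,s(Y)\rangle}{2}=\frac{|s(m)-s(Y)|^2}{4}\le\frac{|Y-m|^2}{|m|^2}.
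\]
The upper bound follows, since $\E|Y-m|^{2k}\le C$ and $d\le1$.

For any unit $v$, let $P$ be the projection onto $v^\perp$. From $(1-a)/2\ge(1-a^2)/4$ and Jensen's inequality,
\[
\E\phi_k(\langle v,s(Y)\rangle)\ge\Big(\frac14\,\E\frac{|PY|^2}{|Y|^2}\Big)^k .
\]
Every Gaussian vector $W$ satisfies $\E|W|^4\le3(\E|W|^2)^2$, as one sees by applying Minkowski's inequality to its squared coordinates. Two applications of the Cauchy--Schwarz inequality now give
\[
\E\frac{|PY|^2}{|Y|^2}\ge\frac{(\E|PY|^2)^2}{\E(|PY|^2|Y|^2)}
\ge\frac{\E|PY|^2}{3\,\E|Y|^2}\ge\frac{\gamma/2}{3(2+|m|^2)} .
\]

(b) Divide the eigenvalues of $\Sigma$ into three groups according to their index modulo three. Each group has sum at least $\lambda_3+\lambda_6+\cdots\ge\gamma/6$. Hence, for any mean,
\begin{align}
\E|Y|^{-2}=\int_0^\infty\E e^{-t|Y|^2}\,dt
&\le\int_0^\infty\prod_j(1+2t\lambda_j)^{-1/2}\,dt\nonumber\\
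&\le\int_0^\infty(1+t\gamma/3)^{-3/2}\,dt=\frac6\gamma .\label{equ:inverse}
\end{align}

Fix a unit $v$ and $\eta>0$. Put $\varrho=(|z|^2+\eta)^{1/2}$, $a(z)=\langle v,z\rangle/\varrho$ and $\psi=\phi_k\circ a$. Then
\[
\nabla a=\frac v\varrho-\frac{az}{\varrho^2},\qquad
\nabla^2a=-\frac{a}{\varrho^2}I-\frac{v\otimes z+z\otimes v}{\varrho^3}+\frac{3a\,z\otimes z}{\varrho^4}.
\]
So $|\nabla\psi(z)|\le C/|z|$, and $\nabla^2\psi(z)=\lambda I+Q$ with $|\lambda|+\|Q\|_1\le C/|z|^2$. For a trace class operator $D$ it follows that
\[
|\tr\{D\nabla^2\psi(z)\}|\le C\,\frac{|\tr D|+\|D\|_{\mathrm{op}}}{|z|^2}.
\]
The set $\Theta_\gamma$ is convex, because $\lambda_1+\lambda_2$ is a convex function of $\Sigma$. Let $(\mu_t,\Sigma_t)=(1-t)\theta+t\theta'$ and $Y_t\sim N(x-\mu_t,\Sigma_t)$. The first two derivatives of $\psi$ are bounded and continuous, so Gaussian integration by parts gives
\[
\frac{d}{dt}\E\psi(Y_t)=\E\langle\nabla\psi(Y_t),\mu-\mu'\rangle+\frac12\E\tr\{(\Sigma'-\Sigma)\nabla^2\psi(Y_t)\}.
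\]
By \eqref{equ:inverse}, this is at most $C\|\theta-\theta'\|$ in absolute value, uniformly in $v$ and $\eta$. Integrate over $t$, let $\eta\downarrow0$, and take infima over $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:robust}]
Translate so that $\mu_0=0$. Put $b=k\alpha>1$ and $V_i=1+|X_i|^2$, and let $\zeta_i$ be as in Lemma \ref{lem:stable}, computed from the uncontaminated sample. With probability at least $1-\delta$,
\begin{equation}\label{equ:event}
\frac1n\sum_iV_i^{2b+1}\le C,\qquad
\frac1n\sum_iV_i^{2b+1}\zeta_i^2\le\frac Cn,\qquad
\|\ML-\theta_0\|\le\frac C{\sqrt n}.
\end{equation}
Each bound follows from Markov's inequality. The first uses Gaussian moments and the second also uses Lemma \ref{lem:stable}(a). The third uses the variances of $X_i$, of $|X_i|^2$, and of $X_i\otimes X_i$ in Hilbert--Schmidt norm. The rest of the argument is deterministic.

Let $Y_1,\dots,Y_n$ be the contaminated sample and $\tilde G_n$ its empirical distribution. Let $O$ be the set of replaced indices. The weights $w_i=w_i(\theta)$ and the map $\Psi$ now refer to this sample. Suppose that $r=\|\theta-\theta_0\|\le\gamma/4$. Then $\theta\in\Theta_\gamma$ and $|\mu|\le1$.

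\medskip\noindent\textbf{Retained observations.}
Contamination changes every sample depth by at most $\varepsilon$. By Lemma \ref{lem:gauss}, for $i\notin O$ the residual is at most $CV_i^b(\zeta_i+\varepsilon+r)$ in absolute value. By \eqref{equ:weight} and \eqref{equ:event},
\[
\frac1n\sum_{i\notin O}(1-w_i)V_i\le C(n^{-1}+\varepsilon^2+r^2).
\]

\noindent\textbf{Removed observations.}
H\"older's inequality and \eqref{equ:event} give $n^{-1}\sum_{i\in O}V_i\le C\varepsilon^{1-1/b}$.

\medskip\noindent\textbf{Inserted observations.}
If $w_i>0$, the residual of $Y_i$ is below $T$. By Lemma \ref{lem:gauss}(a),
\[
d(Y_i;\tilde G_n)\le(1+T)\,d(Y_i;F_\theta)^\alpha\le C(1+|Y_i|^2)^{-b}.
\]
Now apply Lemma \ref{lem:small} to $\tilde G_n$ itself. The number of $i\in O$ with $w_i>0$ and $1+|Y_i|^2\ge z$ is at most $n\min(\varepsilon,Cz^{-b})$. Integrating over $z>0$,
\[
\frac1n\sum_{i\in O}w_i(1+|Y_i|^2)\le C\varepsilon^{1-1/b}.
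\]

\noindent\textbf{The fixed point.}
Apply Lemma \ref{lem:moments} to $\nu=n^{-1}\sum_iw_i\delta_{Y_i}$. The three bounds give $e\le C(n^{-1}+\varepsilon^{1-1/b}+r^2)$, which is at most $1/2$ when $r$, $\varepsilon$ and $1/n$ are small. Then $\Psi(\theta)=(\mu_\nu,\Sigma_\nu)$ satisfies
\begin{equation}\label{equ:step}
|\mu_\nu-\bar X|+\|\Sigma_\nu-S\|_1\le C(n^{-1}+\varepsilon^{1-1/b}+r^2).
\end{equation}
By \eqref{equ:event}, there is therefore a constant $C_1$ with
\begin{equation}\label{equ:contract}
\|\Psi(\theta)-\theta_0\|\le C_1(n^{-1/2}+\varepsilon^{1-1/b}+r^2).
\end{equation}
Choose $r_0$ small, with $r_0\le1/(2C_1)$. Then choose $\varepsilon_0$ small and $n_0$ large, with $C_1(n_0^{-1/2}+\varepsilon_0^{1-1/b})\le r_0/2$.

By \eqref{equ:contract}, $\Psi$ maps the convex set $\mathcal B$ of Gaussian parameters with $r\le r_0$ into itself. It is continuous there by Lemma \ref{lem:gauss}. Its values lie in the finite-dimensional space $\mathcal E$ of pairs $(\mu,\Sigma)$ in which $\Sigma$ is self-adjoint, and both $\mu$ and the range of $\Sigma$ lie in the span of the $Y_i$. The set $\mathcal B\cap\mathcal E$ is compact and convex, and it contains $\Psi(\theta_0)$. Brouwer's theorem gives a root in it.

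At any root in $\mathcal B$, \eqref{equ:contract} and $C_1r^2\le r/2$ imply that $r\le2C_1(n^{-1/2}+\varepsilon^{1-1/b})$. Substituting this into \eqref{equ:step} completes the proof.
\end{proof}

\end{document}
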